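\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mone}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Sup-Norm Inconsistency of All Least-Squares Minimizers over Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that least squares over deep ReLU networks can fail to converge uniformly, whichever minimizer is selected, even at the network sizes that are optimal for the $L^2$-risk. For networks of polynomial or bounded width, every exact or approximate minimizer makes an error of constant size. This holds for every noise law with a fourth moment and no exponential moment, and also for some fixed bounded noise laws. For the latter we determine the order of the $L^p$-error for all $p\in[2,\infty]$: it is $(K/n)^{1/p}$, where $K$ is the number of bits that the network can store. We then show that, at these sizes and in dimension $d\ge3$, no perturbation radius makes ordinary adversarial training sup-norm optimal. For Gaussian noise we obtain a weaker result: along some sequence of sample sizes polynomial in the width, every minimizer has sup-norm error at least of order $(\log n)^{-2}$.
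\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from the regression model
\begin{align}
 Y=f^*(X)+\xi, \label{def:model}
\end{align}
in which $X$ has law $P_X$ on $[0,1]^d$, the function $f^*$ is unknown, and the centered noise $\xi$ is independent of $X$. We fit a deep ReLU network $\hat f$ by least squares and ask whether
\[
 \|\hat f-f^*\|_{L^\infty}=\sup_{x\in[0,1]^d}|\hat f(x)-f^*(x)|
\]
tends to zero. We show that, for a large family of noise laws, minimizing the squared loss itself forces this error to stay bounded away from zero.

\subsection{Background and Question}

Least-squares networks of suitable size attain the minimax $L^2$-rate up to logarithms \cite{SH,KL}, and on H\"older classes the logarithms can be removed \cite{Nagler}. Uniform guarantees have been obtained by changing the estimator. Imaizumi \cite{Imaizumi} trains adversarially against a pilot estimate that already converges uniformly. Schmidt-Hieber and Zamolodtchikov \cite{SHZ} impose a Lipschitz constraint. Peng \cite{Peng} treats Lipschitz constraints and oscillation penalties, and Ding, Li, Liu and Xue \cite{Ding} use smooth activations with bounded derivatives.

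These changes are motivated by the belief that plain least squares is inadequate. In \cite{Imaizumi} the belief is supported by simulations. That paper also shows that ordinary adversarial training is inconsistent, in an example with a two-point design and a fixed radius. Since then, \cite{Ding} has given a lower bound of order $n^{-1/(d+1)}$ for uniformly Lipschitz ReLU least-squares estimators, in the worst case over regression functions and bounded noise laws. Inconsistency of ReLU least squares is also discussed in \cite[Section 5.1]{Peng}. For adversarial training of shallow networks, \cite{Shallow} proves lower bounds in terms of the radius $h$ and constructs an inconsistent minimizer for noiseless data when $nh^d=O(1)$.

Two causes of inconsistency are easy to see. A very large network can interpolate the noise. A minimizer with unused units can be given a spike between the design points at no cost. The first cause is avoided by a smaller network, and the second by a better choice of minimizer. This leaves the following questions.
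\begin{center}
\textit{When the network has the $L^2$-optimal size, does some least-squares minimizer converge uniformly?}\\
\textit{If not, does adversarial training with a well-chosen radius give the optimal rate?}
\end{center}
We answer both in the negative, under the noise condition described below. To our knowledge, this is the first inconsistency result that covers all minimizers, for a fixed noise law and a network that is far from interpolating.

\subsection{Introduction to Noise Fitting}

The following heuristic guides the proofs. A network of depth $L$ and width $W$ can store about $K=W^2L^2\log W$ bits in its weights \cite{BHLM,SYZ}. Least squares spends the bits that are not needed for $f^*$ on the noise. If it makes small corrections at many points, each bit lowers the residual sum of squares by about $\Var(\xi)$. It can instead mark the positions of noise values of size $M$ and fit them individually. If such values have frequency $\alpha$, each bit then lowers the residual sum of squares by about $M^2/\log(e/\alpha)$. When the second return is much larger than the first, a minimizer has to make large errors.

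A related comparison decides the length of the maximizing window of a scan statistic \cite{KW}. Functions that fit outliers have been used to prove slow $L^2$-rates under heavy-tailed noise \cite{HW,FGZ}. The effect studied here also occurs for bounded noise, where the $L^2$-rate is optimal.

\subsection{This Study}

We work with the network class of \cite{Imaizumi} and obtain the following.
\begin{itemize}
\item[(i)] Every exact or approximate least-squares minimizer is inconsistent in the sup-norm under an explicit condition on the noise (Theorem \ref{thm:main}). The condition holds for every law with a fourth moment and no exponential moment, and for some bounded laws. At the $L^2$-optimal size the failure occurs for every H\"older function $f^*$ strictly within the output bound.
\item[(ii)] For bounded noise satisfying the condition, the $L^p$-error has exact order $(K/n)^{1/p}$ for all $p\in[2,\infty]$ (Theorem \ref{thm:Lp}). An estimator that is rate-optimal for $p=2$ is thus suboptimal by a power of $n$ for every $p>2$.
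\item[(iii)] For every radius, ordinary adversarial training of networks of this size has worst-case error at least of order $n^{-\beta/(d(\beta+1))}$ on the $\beta$-H\"older ball (Theorem \ref{thm:adv}). This misses the minimax rate for all $\beta>0$ when $d\ge3$.
\item[(iv)] Gaussian noise does not satisfy our condition. A separate argument shows that no polynomial sup-norm rate holds for it uniformly over polynomial widths (Theorem \ref{thm:gauss}).
\end{itemize}

The proofs of (i) and (ii) never describe a minimizer. They compare the best loss among uniformly accurate networks with the loss of an explicit inaccurate network of the same architecture. For bounded noise the two improve on $f^*$ by amounts of the same order, so neither estimate may lose a logarithm.

\subsection{Organization}
Section \ref{sec:setting} lists the assumptions and Section \ref{sec:estimator} defines the estimators. Section \ref{sec:main} contains the main results. Section \ref{sec:app} treats adversarial training and Gaussian noise, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

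\subsection{Notation}
We write $a\wedge b=\min\{a,b\}$, $[a]_+=\max\{a,0\}$ and $\ell(\alpha)=\log(e/\alpha)$. The Euclidean inner product and norm on $\R^n$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and in inner products $\xi$ denotes the vector $(\xi_i)$. The population and sample means of a function $g$ are $Pg$ and $P_ng$. Nets of subsets of $\R^m$ refer to the maximum norm. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. ``With high probability'' means with probability tending to one.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Nonparametric Regression and Noise}

The laws of $X$ and $\xi$ are fixed. Except in Theorem \ref{thm:adv}, so is $f^*$.

\begin{assumption}\label{asmp:model}
$P_X$ has a density with values in $[1/D,D]$, and $\sigma:=(\Ep\xi^4)^{1/4}\in(0,\infty)$.
\end{assumption}

Let $M(\alpha)=\inf\{t\ge0:\Pr(|\xi|>t)\le\alpha\}$ for $\alpha\in(0,1]$. Fix $b\in(0,\infty]$, which will be the room between $f^*$ and the output bound of the networks. For $u\in[0,1]$ define
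\[
 T(u)=\sup\left\{\frac{(b\wedge M(\alpha))\,M(\alpha)}{\ell(\alpha)}:\ \alpha\in(0,1],\ \alpha\ell(\alpha)\ge u\right\}.
\]
This is the return per bit from fitting single observations when $u$ bits per observation are available. It increases to $T(0)$ as $u\downarrow0$. Our noise condition is that $T(0)/\sigma^2$ exceeds a constant.

\begin{example}[Heavy tails]
If $\Ep e^{\lambda|\xi|}=\infty$ for all $\lambda>0$, then $M(\alpha)/\ell(\alpha)$ is unbounded, so $T(0)=\infty$ for every $b$. This covers Student laws with more than four degrees of freedom, centered log-normal laws, and stretched exponential tails.
\end{example}

\begin{example}[Noise that is not sub-Gaussian]
Here $M(\alpha)^2/\ell(\alpha)$ is unbounded, so $T(0)\to\infty$ as $b\to\infty$. Laplace and logistic noise therefore satisfy the condition if the output bound is large or absent.
\end{example}

\begin{example}[Bounded noise]\label{ex:bounded}
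Let $\xi$ be a centered Bernoulli variable with parameter $\alpha_0\le1/2$. Then $\sigma^2\le\sqrt{\alpha_0}$ and $T(0)\ge(b\wedge\frac12)/(2\ell(\alpha_0))$. The condition holds for every sufficiently small fixed $\alpha_0$.
\end{example}

\subsection{Deep Neural Network Model}

A network of depth $L$ and width $W$ is a fully connected ReLU network with at most $L$ hidden layers, at most $W$ units in each, an affine output, and arbitrary real weights. For a fixed $B\in(0,\infty]$, let $\mF=\mF(L,W)$ consist of the functions $f$ on $[0,1]^d$ that are computed by such networks and satisfy $\|f\|_{L^\infty}\le B$. Both $L$ and $W$ may depend on $n$. Put
\[
 K=W^2L^2\log W,\qquad \Gamma=1+\frac{W\wedge\log n}{\log W}.
\]
The factor $\Gamma$ is the gap between our upper and lower bounds on storage capacity. It is bounded if $W\ge n^a$ for some $a>0$, and also if $W$ is bounded. It is always $O(\log n)$.

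\begin{assumption}\label{asmp:net}
$L\wedge W\ge C_0$ and $L\log W\ge C_0\log n$, where $C_0$ is a sufficiently large constant depending only on $d$.
\end{assumption}

\begin{assumption}\label{asmp:approx}
There is a network $\bar f$ of depth $L$ and width $W/2$ such that $\|\bar f\|_{L^\infty}+b\le B$, $\|\bar f-f^*\|_{L^\infty}\to0$, and $\|\bar f-f^*\|_{L^\infty}^2\le\sigma^2K/n$.
\end{assumption}

For $f^*=0$, Assumption \ref{asmp:approx} holds with $b=B$ for every architecture. The next example covers general smooth functions. We write $\mathcal H^\beta$ for a ball of fixed radius in the H\"older space of order $\beta>0$ on $[0,1]^d$.

\begin{example}[$L^2$-optimal architectures]\label{ex:arch}
Let $f^*\in\mathcal H^\beta$ and $\|f^*\|_{L^\infty}+b<B$. By \cite[Theorem 2]{KL}, $f^*$ is approximated uniformly within $O(J^{-2\beta})$ by a network of width $O(J^d)$ and depth $O(\log J)$, and also by one of bounded width and depth $O(J^d)$. Take $J=\lceil Cn^{1/(4\beta+2d)}\rceil$, with all constants large. Both architectures satisfy Assumptions \ref{asmp:net} and \ref{asmp:approx} with bounded $\Gamma$. The second has $K\asymp n^{d/(2\beta+d)}$, and the first has the same $K$ up to logarithms.
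\end{example}

\section{Least-Squares Estimator for Regression}\label{sec:estimator}

Let $R_n(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$, and let $z_f=(f(X_i)-f^*(X_i))_{i\le n}$ be the error vector of $f$. The \emph{gain} of $f$ is
\[
 G_n(f)=n\{R_n(f^*)-R_n(f)\}=2\langle\xi,z_f\rangle-\|z_f\|^2 .
\]
Least squares maximizes the gain. As the weights are unbounded, the maximum need not be attained, so we allow a generous optimization error.

\begin{definition}
For $\theta\in(0,1]$, a function $f\in\mF$ is a \emph{$\theta$-minimizer} if $G_n(f)\ge\theta\sup_{\mF}G_n$.
\end{definition}

The supremum is positive on the events in Section \ref{sec:main}. On those events $\theta$-minimizers exist for every $\theta<1$, and they include all exact minimizers of $R_n$.

\section{Main Result: $L^\infty$-Risk Analysis}\label{sec:main}

Fix $\theta\in(0,1]$. Throughout, $C_1\ge1$ is a sufficiently large constant that depends only on $d$, $D$ and $\theta$.

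\subsection{Inconsistency}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{asmp:model}--\ref{asmp:approx} hold, that $\Gamma\le\Gamma_0$ for a constant $\Gamma_0$, and that
\begin{align}
 T(0)>C_1\Gamma_0\sigma^2. \label{cond:noise}
\end{align}
Then there is $c>0$ such that, for all large $n$, with probability at least $0.9$ every $\theta$-minimizer $\hat f$ satisfies
\[
 \|\hat f-f^*\|_{L^\infty}\ge\max_{i\le n}|\hat f(X_i)-f^*(X_i)|\ge c .
\]
\end{theorem}

The theorem places no upper limit on the network size, so it covers everything from the architectures of Example \ref{ex:arch} to interpolating ones. The error occurs at a design point. It therefore cannot be removed by changing the fitted function between the observations.

Some condition on the noise is necessary in a statement about approximate minimizers.

\begin{proposition}\label{prop:converse}
Suppose that Assumptions \ref{asmp:model} and \ref{asmp:net} hold, $\Gamma$ is bounded, $K\le n$, $B<\infty$ and $f^*=0$. If $\Ep e^{\lambda|\xi|}<\infty$ for some $\lambda>0$, then there is $\theta'>0$ such that, with high probability, some $\theta'$-minimizer has $\|\hat f-f^*\|_{L^\infty}\le C\sqrt{K/n}$.
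\end{proposition}

In this setting with $K=o(n)$, we obtain a dichotomy. All $\theta$-minimizers are inconsistent for every $\theta>0$ if and only if the noise has no exponential moment.

\subsection{General Bound and Convergence Rate}

Theorem \ref{thm:main} follows from a bound that does not require $\Gamma$ to be bounded.

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{asmp:model}--\ref{asmp:approx} hold, $K\le n$, and $T(K/n)\ge C_1\Gamma\sigma^2$. For all large $n$, with probability at least $0.9$ every $\theta$-minimizer satisfies
\[
 \max_{i\le n}|\hat f(X_i)-f^*(X_i)|\ge c\,(b\wedge\sigma)/\Gamma,
\]
where $c>0$ depends only on $d$, $D$ and $\theta$.
\end{theorem}

For instance, let $K\le n^{1-a}$ with $a>0$, and let $\Pr(|\xi|>t)\ge\exp(-t^{1/3})$ for large $t$. Then $T(K/n)\gtrsim\log^2n$, and the error is at least $c/\log n$ for every shape of network allowed by Assumptions \ref{asmp:net} and \ref{asmp:approx}.

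For bounded noise we can also measure the set on which the error is large.

\begin{theorem}\label{thm:Lp}
In the setting of Theorem \ref{thm:main}, suppose that $\xi$ is bounded, $B<\infty$ and $K=o(n)$. With high probability, every $\theta$-minimizer satisfies $P_X(|\hat f-f^*|\ge c)\ge cK/n$ and
\[
 c\,(K/n)^{1/p}\le\|\hat f-f^*\|_{L^p(P_X)}\le C\,(K/n)^{1/p}\qquad\text{for all }p\in[2,\infty].
\]
\end{theorem}

A fixed fraction of the squared $L^2$-error thus comes from errors of constant size. With the noise of Example \ref{ex:bounded} and the narrow architecture of Example \ref{ex:arch},
\[
 \|\hat f-f^*\|_{L^p(P_X)}\asymp n^{-\frac2p\cdot\frac{\beta}{2\beta+d}} .
\]
The minimax rate is $n^{-\beta/(2\beta+d)}$ for all finite $p$, with an extra logarithm for $p=\infty$ \cite{Stone}. Among $p\ge2$, least squares attains it only at $p=2$.

\subsection{Proof Overview}

Consider bounded noise first. Lemma \ref{lem:small} shows that networks whose errors are below a small constant gain at most $C\Gamma K\sigma^2$. The tail of the noise does not enter, because small errors involve its moment generating function only near zero.

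Lemma \ref{lem:large} constructs a network that gains $cKT(0)$. We divide the cube into cells, most of which contain at most one observation, and group the cells into blocks of about $1/\alpha$. A block then contains a noise value of size $M(\alpha)$ with constant probability. Its position within the block takes $O(\ell(\alpha))$ bits to store, whereas its position in the whole sample would take $\log n$. Bit extraction lets the network read $cK/\ell(\alpha)$ such positions. Under \eqref{cond:noise} this network gains far more than any uniformly accurate one.

For unbounded noise, the sum of the most extreme observations appears in both bounds. We compare these two terms pathwise, so no regularity of the tail is needed.

\section{Applications}\label{sec:app}

\subsection{Ordinary Adversarial Training}

\subsubsection{Motivation and Setting}
An adversary can discover a narrow spike, so one may hope that adversarial training with a vanishing radius makes the pilot estimate of \cite{Imaizumi} unnecessary. For $h=h_n\ge0$ let
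\[
 R_{n,h}(f)=\frac1n\sum_{i=1}^n\ \sup_{x\in[0,1]^d:\ \|x-X_i\|_\infty\le h}(Y_i-f(x))^2 .
\]
Call $\check f\in\mF$ an \emph{adversarial $\theta$-minimizer} if $R_{n,h}(\check f)\le\theta\inf_{\mF}R_{n,h}+(1-\theta)R_{n,h}(0)$. Every exact minimizer qualifies.

\subsubsection{Error Analysis}

\begin{theorem}\label{thm:adv}
Suppose that Assumptions \ref{asmp:model} and \ref{asmp:net} hold, $\Gamma\le\Gamma_0$, and \eqref{cond:noise} holds with $b=B$. Let $\delta_n=n^{-\beta/(d(\beta+1))}$ and suppose $K=o(n\delta_n^2)$. There are $c_0,c>0$ with the following property. For all large $n$ and every $h\ge0$ there is $f^*\in\mathcal H^\beta$ such that, with probability at least $0.9$, every adversarial $\theta$-minimizer satisfies
\[
 \|\check f-f^*\|_{L^\infty}\ge
 \begin{cases}
 c,& h\le c_0n^{-1/d},\\
 c\,(h\wedge1)^{\beta/(\beta+1)},& h>c_0n^{-1/d}.
 \end{cases}
\]
In both cases the error is at least a constant multiple of $\delta_n$.
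\end{theorem}

If $d\ge3$, then $d(\beta+1)>2\beta+d$. The size condition then holds for both architectures in Example \ref{ex:arch}, and $\delta_n$ exceeds the minimax rate by a power of $n$. Small radii leave the spikes in place. Larger radii flatten the signal, because the attack acts like a total variation penalty, an effect known in classification \cite{BGM}.

\subsection{Gaussian Noise}

\subsubsection{Motivation and Setting}
For Gaussian noise, small and large corrections have the same return per bit, and the comparison above is inconclusive. We compare sample sizes instead. If uniformly small networks achieve some gain on $2m$ observations, their multiples by $\sqrt2$ achieve almost the same gain on $m$ observations. The optimal gain, however, grows like $W^2\log n$. Uniformly small networks therefore cannot be optimal at every sample size.

\subsubsection{Error Analysis}

\begin{theorem}\label{thm:gauss}
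Suppose that Assumption \ref{asmp:model} holds with Gaussian noise, $f^*=0$ and $B<\infty$. Fix a depth $L\ge C_0$. There are constants $A,c,C>0$ and sample sizes $n=n(W)\in[W^3,W^A]$ with the following property. With probability tending to one as $W\to\infty$, every $\hat f\in\mF(L,W)$ with $R_n(\hat f)\le\inf_{\mF}R_n+cW^2/n$ satisfies
\[
 \|\hat f-f^*\|_{L^\infty}\ge c(\log n)^{-2}\qquad\text{and}\qquad\|\hat f-f^*\|_{L^2(P_X)}^2\le Cn^{-1/3}\log n .
\]
\end{theorem}

This is weaker than Theorem \ref{thm:main}. The bound tends to zero, the target is $f^*=0$, and the proof does not identify $n(W)$.

\section{Conclusion and Discussion}\label{sec:conclusion}

Over the standard deep ReLU class, the squared loss can prefer a network with large local errors to every uniformly accurate one. This happens for bounded noise and at the $L^2$-optimal size. In dimension at least three, tuning the radius of ordinary adversarial training does not restore the optimal rate at that size. These results justify modifications such as those of \cite{Imaizumi,SHZ,Peng,Ding}.

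We have not decided whether exact minimizers converge uniformly under Gaussian noise for a prescribed rule such as $W=n^a$. Our results also concern nearly global minimizers with unrestricted weights. They make no claim about the networks found by gradient descent or under weight decay.

\appendix

\section{Proof for Main Result in Section \ref{sec:main}}

\subsection{Overview}

After enlarging the probability space, we may write $|\xi_i|=M(U_i)$, where $U_i$ is uniform on $(0,1)$ and the pairs $(\xi_i,U_i)$ are i.i.d.\ and independent of the design. For $q\in[0,1)$ put
\[
 S_q=\sum_{i=1}^n|\xi_i|\mone\{U_i\le q\},\qquad \tau_q=\sup_{\alpha>q}\frac{M(\alpha)}{\ell(\alpha)} .
\]
Assumption \ref{asmp:net} implies $K\ge\log^2n$. If also $K\le n$, the entropy bound $H$ of Lemma \ref{lem:covering} satisfies $H\le C\Gamma K$ with $C=C(d)$. We first bound the gain of small errors from above, then the gain of large errors from below.

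\begin{lemma}\label{lem:small}
Let $\varepsilon=O(1)$. Let $\mathcal E\subset[-\varepsilon,\varepsilon]^n$ depend only on the design and have an $n^{-2}$-net of size at most $e^H$, where $H\to\infty$. If $0<\tau_q<\infty$, then with high probability
\[
 \sup_{z\in\mathcal E}\left\{2\langle\xi,z\rangle-\tfrac12\|z\|^2\right\}\le CH(\sigma^2+\varepsilon\tau_q)+4\sigma^2nq+2\varepsilon S_q ,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\tau=\tau_q$, $\xi_i'=\xi_i\mone\{U_i>q\}$, $\mu=\Ep\xi_1'$ and $\zeta_i=\xi_i'-\mu$. Since $\Ep\xi=0$, the Cauchy--Schwarz inequality gives $\mu^2\le\sigma^2q$. Using $2\mu\sum_iz_i\le4n\mu^2+\|z\|^2/4$, we get
\[
 2\langle\xi,z\rangle-\tfrac12\|z\|^2\le\left\{2\langle\zeta,z\rangle-\tfrac14\|z\|^2\right\}+4\sigma^2nq+2\varepsilon S_q .
\]
We have $|\xi_1'|\le\tau\ell(U_1)$. Hence $|\mu|\le2\tau$ and $\Ep e^{|\zeta_1|/(2\tau)}\le2e^{3/2}<9$. Also $(\Ep\zeta_1^4)^{1/2}\le4\sigma^2$. For $|\lambda|\le1/(4\tau)$, the Cauchy--Schwarz inequality now yields
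\[
 \Ep e^{\lambda\zeta_1}\le1+\tfrac12\lambda^2\,\Ep\bigl[\zeta_1^2e^{|\zeta_1|/(4\tau)}\bigr]\le e^{6\lambda^2\sigma^2}.
\]
With $t=(96\sigma^2+8\varepsilon\tau)^{-1}$, it follows that $\Ep\exp(t\{2\langle\zeta,z\rangle-\|z\|^2/4\})\le1$ for each fixed $z\in[-\varepsilon,\varepsilon]^n$. Condition on the design and take the net inside this cube. With probability at least $1-e^{-H}$, the expression in braces is at most $2H/t$ on the net. Passing from the net to $\mathcal E$ adds at most $2n^{-2}\sum_i|\zeta_i|+\varepsilon/n$, which tends to zero in probability.
\end{proof}

\begin{lemma}\label{lem:large}
Suppose that Assumptions \ref{asmp:model} and \ref{asmp:net} hold. There are $c,c_0,c_2\in(0,1)$, depending only on $d$ and $D$, with the following property. Let $\log^2n\le K'\le K\wedge n$, and define $q$ by $q\ell(q)=c_2K'/n$. Let $\mathcal S$ be the set of networks $s$ of depth $L$ and width $W/2$ that satisfy $\|s\|_{L^\infty}\le b$ and are constant on each set $\{x\in[0,1]^d:\|x-X_i\|_\infty\le c_0n^{-1/d}\}$. Put
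\[
 V=\sup_{s\in\mathcal S}\sum_{i=1}^n\{2\xi_is(X_i)-2s(X_i)^2\}.
\]
\begin{itemize}
\item[(a)] For any deterministic $\alpha\in[q,1]$, with high probability $V\ge cK'(b\wedge M(\alpha))M(\alpha)/\ell(\alpha)$.
\item[(b)] With probability at least $0.95-o(1)$, $V\ge(b\wedge M(q))S_q/4$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: Construction.}
Let $\eta>0$ be a small constant and $N=\lceil(n/\eta)^{1/d}\rceil$. For large $n$ we have $\eta/2\le nN^{-d}\le\eta$. Choose $c_0$ so that $c_0n^{-1/d}\le\eta/N$. Use the cells and blocks of Lemma \ref{lem:spike} with
\[
 r=\lceil1/\alpha\rceil,\qquad k=\lfloor c_1K'/\log(er)\rfloor .
\]
For large $n$ we have $q\ge1/n$, so $r\le N^d$ and $K'/\ell(\alpha)\to\infty$. Let $\Omega$ be the union of the first $k$ blocks.

Call $i$ \emph{marked} if $U_i\le\alpha$. A marked $i$ with $X_i\in\Omega$ is \emph{good} if the following three conditions hold:
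\begin{itemize}
\item no other design point lies in the cell of $X_i$ or in a cell touching it;
\item $X_i$ is at distance more than $\eta/N$ from the boundary of its cell;
\item no other marked design point lies in the block of $X_i$.
\end{itemize}
Given the cell of $X_i$, these fail with probability at most $3^dD\eta$, $2dD^2\eta$ and $4D\eta$, respectively. The same bounds hold if we also condition on all $(\xi_j,U_j)$, provided that at most $2n\alpha$ indices are marked. Fix $\eta$ so that the three bounds sum to at most $1/40$.

Select the cell of each good $i$, with the sign of $\xi_i$. Apply Lemma \ref{lem:spike} with height $a=(b\wedge M(\alpha))/2$ and a small enough $\iota$. The resulting network $s$ lies in $\mathcal S$. It equals $a\operatorname{sign}(\xi_i)$ near each good $X_i$ and vanishes near all other design points. Marked indices have $|\xi_i|\ge M(\alpha)\ge2a$, so
\begin{align}
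 V\ge a\sum_{i\ \mathrm{good}}|\xi_i| . \label{ineq:V}
\end{align}

\textit{Step 2: Proof of (a).}
Let $Z$ be the number of good indices, and let
\[
 \mu=n\alpha P_X(\Omega)\ge D^{-1}n\alpha\,(1\wedge krN^{-d})\gtrsim n\alpha\wedge k\gtrsim K'/\ell(\alpha).
\]
The last step uses $\alpha\ell(\alpha)\ge q\ell(q)$. By Step 1, $\Ep Z\ge\mu/2$.

Deleting observation $i$ changes $Z$ by at most $3^d+2$. It changes $Z$ only if $i$ is marked with $X_i\in\Omega$, or if the cell of $X_i$ equals or touches the cell of another marked point in $\Omega$. This has probability $O(\mu/n)$. The Efron--Stein inequality gives $\Var Z\lesssim\mu$. As $\mu\to\infty$, we have $Z\ge\mu/4$ with high probability, and (a) follows from \eqref{ineq:V}.

\textit{Step 3: Proof of (b).}
Take $\alpha=q$ and $c_2=c_1\eta/8$. Then $kr\ge c_1K'/(4q\ell(q))\ge N^d$, so $\Omega$ is the whole cube. Since $nq\to\infty$, with high probability at most $2nq$ indices are marked. Condition on such values of the $(\xi_j,U_j)$. The sum of $|\xi_i|$ over marked indices that are not good has mean at most $S_q/40$. By Markov's inequality it exceeds $S_q/2$ with probability at most $1/20$. Now use \eqref{ineq:V}.
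\end{proof}

Under Assumption \ref{asmp:approx}, running $\bar f$ and $s\in\mathcal S$ in parallel shows that $\bar f+s\in\mF$. Therefore $\sup_{\mF}G_n\ge V+2\langle\xi,z_{\bar f}\rangle-2\|z_{\bar f}\|^2$. By Chebyshev's inequality, with high probability
\begin{align}
 \sup_{\mF}G_n\ge V-3\sigma^2K\qquad\text{and}\qquad\sup_{\mF}G_n\ge V-o(n). \label{ineq:sup}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $K'=K$ in Lemma \ref{lem:large}. Put $b_0=b\wedge\sigma$ and $T=T(c_2K/n)$, so that $T\ge C_1\Gamma\sigma^2$.

We first note that $M(q)^2\ge T\ge\sigma^2$. We also have $\tau_q\le T/b_0$. Indeed, let $\alpha\ge q$. If $M(\alpha)\ge\sigma$, then $M(\alpha)/\ell(\alpha)\le T/b_0$ by the definition of $T$. Otherwise $M(\alpha)/\ell(\alpha)\le\sigma\le T/\sigma\le T/b_0$.

Apply Lemma \ref{lem:large}(a) at a level $\alpha$ that attains at least $T/2$, and combine it with part (b) and \eqref{ineq:sup}. If $C_1$ is large, then with probability at least $0.95-o(1)$,
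\begin{align}
 \sup_{\mF}G_n\ge c_3(KT+b_0S_q), \label{ineq:lower}
\end{align}
where $c_3=c_3(d,D)>0$.

Next let $\varepsilon=c_4b_0/\Gamma$. Apply Lemma \ref{lem:small} to the vectors $z_f$, $f\in\mF$, that lie in $[-\varepsilon,\varepsilon]^n$. Since $nq\le K$, with high probability all such $f$ satisfy
\[
 G_n(f)\le C\Gamma K(\sigma^2+\varepsilon T/b_0)+2\varepsilon S_q\le C(C_1^{-1}+c_4)KT+2c_4b_0S_q .
\]
For $C_1$ large and $c_4$ small, this is less than $\theta$ times the right side of \eqref{ineq:lower}. So no such $f$ is a $\theta$-minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{cond:noise}, we can fix $\alpha$ such that
\begin{align}
 T_\alpha:=(b\wedge M(\alpha))M(\alpha)/\ell(\alpha)\ge C_1\Gamma_0\sigma^2 . \label{def:Talpha}
\end{align}
Let $u_0=\alpha\ell(\alpha)$. If $K\le u_0n$, Theorem \ref{thm:general} applies. If $K>u_0n$, use Lemma \ref{lem:large}(a) with $K'=u_0n$ and the second bound in \eqref{ineq:sup}. They give $\sup_{\mF}G_n\gtrsim n$ with high probability. On the other hand, $G_n(f)\le2\max_i|z_{f,i}|\sum_i|\xi_i|$ for every $f$, and $\sum_i|\xi_i|\le2\sigma n$ with high probability. Hence every $\theta$-minimizer has $\max_i|z_{f,i}|\gtrsim1$.
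\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
Each statement below holds with high probability, simultaneously for all $\theta$-minimizers $\hat f$.

\textit{Step 1: Many design points have large errors.}
Fix $\alpha$ as in \eqref{def:Talpha}. Since $K=o(n)$, Lemma \ref{lem:large}(a) applies with $K'=K$. With \eqref{ineq:sup}, it gives $G_n(\hat f)\ge c_3\theta KT_\alpha$.

Bounded noise has $\tau_0<\infty$. Let $\varepsilon=\sigma^2/\tau_0$, and let $z_f^\circ$ be $z_f$ clipped coordinatewise to $[-\varepsilon,\varepsilon]$. Clipping does not increase covering numbers. For large $C_1$, Lemma \ref{lem:small} with $q=0$ therefore gives
\[
 2\langle\xi,z_f^\circ\rangle-\|z_f^\circ\|^2\le C\Gamma_0K\sigma^2\le\tfrac12c_3\theta KT_\alpha\qquad\text{for all }f\in\mF.
\]
Let $n_f$ be the number of $i$ with $|z_{f,i}|>\varepsilon$. Then $G_n(f)$ exceeds the left side by at most $4B\max_i|\xi_i|\,n_f$. Thus $n_{\hat f}\ge c_5K$ for some $c_5>0$.

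\textit{Step 2: Lower bound.}
Let $\psi:\R\to[0,1]$ be Lipschitz, zero on $[-\varepsilon/2,\varepsilon/2]$, and one outside $(-\varepsilon,\varepsilon)$. Apply Lemma \ref{lem:uniform} to the functions $g_f=\psi(f-f^*)$, with a constant $\lambda$ so large that $\lambda c_5K\ge2H+K$. This gives
\[
 (e^\lambda-1)Pg_{\hat f}\ge\lambda P_ng_{\hat f}-2H/n\ge K/n .
\]
Hence $P_X(|\hat f-f^*|>\varepsilon/2)\gtrsim K/n$, which implies the lower bound for every $p$.

\textit{Step 3: Upper bound.}
Since $G_n(\hat f)\ge0$, we have $\frac12\|z_{\hat f}\|^2\le2\langle\xi,z_{\hat f}\rangle-\frac12\|z_{\hat f}\|^2$. The right side is $O(K)$ by Lemma \ref{lem:small} with $q=0$ and $\varepsilon=2B$. Lemma \ref{lem:uniform} with $\lambda=-1$, applied to $(f-f^*)^2/(4B^2)$, then gives $P(\hat f-f^*)^2\lesssim K/n$. The bound for $p>2$ follows from $|\hat f-f^*|\le2B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
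An exponential moment gives $\tau_0<\infty$. By Lemma \ref{lem:small}, $\sup_{\mF}G_n\lesssim K$ with high probability.

Use Lemma \ref{lem:spike} with $r=1$, $N=\lfloor(c_1K)^{1/d}\rfloor$ and $k=N^d$. For a cell $Q$ let $A_Q=\sum_{i:X_i\in Q}\xi_i$. Then $\Ep A_Q^2\asymp n/K$ and $\Ep A_Q^4\lesssim(n/K)^2$, so $\Ep|A_Q|\gtrsim\sqrt{n/K}$ by H\"older's inequality. The Efron--Stein inequality gives $\Var(\sum_Q|A_Q|)\lesssim n$. Hence $\sum_Q|A_Q|\ge c\sqrt{nK}$ with high probability. Select every cell with the sign of $A_Q$ and the height $a=c\sqrt{K/n}$, decreasing $c$ so that $c\le B$. For small $\iota$, this network has gain at least $2ac\sqrt{nK}-na^2=c^2K$.
\end{proof}

\section{Proof for Applications}

\subsection{Proof for Ordinary Adversarial Training}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
\textit{Step 1: Small radius.}
Take $c_0$ from Lemma \ref{lem:large}, $h\le c_0n^{-1/d}$, and $f^*=\bar f=0$. The adversarial gain $n\{R_{n,h}(0)-R_{n,h}(f)\}$ is at most $G_n(f)$ for every $f$, and equals $G_n(f)$ for $f\in\mathcal S$. Both bounds in the proof of Theorem \ref{thm:general} therefore hold for the adversarial gain. The hypothesis of that theorem holds for large $n$, because $K/n\to0$.

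\textit{Step 2: Choice of $f^*$ for a larger radius.}
Let $h>c_0n^{-1/d}$. We show that every $f\in\mF$ close to $f^*$ has $R_{n,h}(f)>R_{n,h}(0)$, and so is not an adversarial $\theta$-minimizer. The left side increases with $h$ and the right side does not depend on $h$. We may thus assume that $h$ is below a small constant. Put
\[
 \nu=\lceil h^{-1/(\beta+1)}\rceil,\qquad\delta=c_6\nu^{-\beta},\qquad f^*(x)=\delta\sin(2\pi\nu x_1).
\]
For small $c_6$ we have $f^*\in\mathcal H^\beta$. Moreover $\delta/c_6\le\nu h\le1/20$ and $\delta\asymp h^{\beta/(\beta+1)}\gtrsim\delta_n$. In particular $H=o(n\delta^2)$.

Let $\mF'=\{f\in\mF:\|f-f^*\|_{L^\infty}\le\delta/2\}$. Write $x'=x+(h,0,\dots,0)$ if $x_1\le1-h$, and $x'=x$ otherwise. Along any line in the first coordinate direction, a grid of spacing $h$ contains, in each period of $f^*$, a point where $f^*\ge0.9\delta$ and a point where $f^*\le-0.9\delta$. The variation of $f\in\mF'$ along the grid is therefore at least $0.8\delta\nu$. Integrating over the offset of the grid and the other coordinates gives
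\begin{align}
 \int_{[0,1]^d}|f(x')-f(x)|\,dx\ge0.8\,\delta\nu h\ge0.8\,\delta^2/c_6 . \label{ineq:tv}
\end{align}

\textit{Step 3: Comparison with zero.}
For $f\in\mF'$ put $a_i=f(X_i)$ and $a_i'=f(X_i')$, so that $|a_i|,|a_i'|\le3\delta/2$. We have
\begin{align*}
 \max\{(Y_i-a_i)^2,(Y_i-a_i')^2\}-Y_i^2&\ge|Y_i||a_i-a_i'|-Y_i(a_i+a_i')\\
 &\ge|\xi_i||a_i-a_i'|-\xi_i(a_i+a_i')-6\delta^2 .
\end{align*}
Apply Lemma \ref{lem:uniform} with $\lambda=-1$ to the functions $(|\xi|\wedge1)|f(x')-f(x)|/(3\delta)$. By \eqref{ineq:tv}, with high probability
\[
 \inf_{\mF'}\sum_i|\xi_i||a_i-a_i'|\ge cn\delta^2/c_6-6\delta H,
\]
where $c$ does not depend on $c_6$. Symmetrization and the maximal inequality over the net of Lemma \ref{lem:covering} give
\[
 \Ep\sup_{\mF'}\Bigl|\sum_i\xi_i(a_i+a_i')\Bigr|\lesssim\delta\sqrt{nH}+1=o(n\delta^2).
\]
Choose $c_6<c/7$. Then, with high probability, $R_{n,h}(f)>R_{n,h}(0)$ for all $f\in\mF'$.
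\end{proof}

\subsection{Proof for Gaussian Noise}

We use Chatterjee's form of the Sudakov--Fernique inequality \cite{Chatterjee}; see also \cite[Section 2.2]{AT}. Let $Z,Z'$ be Gaussian vectors in $\R^N$ with the same mean. If $|\Var(Z_i-Z_j)-\Var(Z_i'-Z_j')|\le\gamma$ for all $i,j$, then
\begin{align}
 \bigl|\Ep\max_iZ_i-\Ep\max_iZ_i'\bigr|\le\sqrt{\gamma\log N}. \label{ineq:SF}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $W$ be large, $n\ge W^3$, and $\Phi(n)=\Ep\sup_{\mF}G_n$. Constants may depend on $L$, $B$, $d$, $D$ and the noise variance. In Lemma \ref{lem:covering} we take $H=CW^2\log n$.

\textit{Step 1: Localization.}
For fixed $z$ and $t=1/(4\Var\xi)$, we have $\Ep\exp(t\{2\langle\xi,z\rangle-\|z\|^2/2\})=1$. Take a union bound over the net, and then apply Lemma \ref{lem:uniform} with $\lambda=-1$. Outside an event of probability $O(n^{-10})$, this gives
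\begin{align}
 \sup_{\mF}G_n\le C_2H,\qquad \|z_f\|^2+nPf^2\le C_2H\ \text{ whenever } f\in\mF,\ G_n(f)\ge0 . \label{ineq:local}
\end{align}
We always have $0\le\sup_{\mF}G_n\le\|\xi\|^2$ and $|f|\le B$. Events of probability $O(n^{-10})$ thus contribute $O(1)$ to the expectations below. In particular $\Phi(n)\le CW^2\log n$.

\textit{Step 2: Growth of $\Phi$.}
Take $w\asymp W$ as in the proof of Lemma \ref{lem:spike}. Divide the range of $x_1$ into $w^2$ equal intervals, and each interval into $r=\lfloor n^{1/4}\rfloor$ equal parts. With high probability, each of the resulting slabs contains between $m_0/(2D)$ and $2Dm_0$ design points, where $m_0=n/(w^2r)\ge n^{1/12}$.

In each interval select the slab with the largest noise sum. Given such a design, the sums are independent Gaussian variables, so the largest has mean at least $c\sqrt{m_0\log n}$. A network of constant depth and width $O(w)$ can compute $\lfloor w^2x_1\rfloor$, look up the left endpoint $v$ of the selected slab, and output a trapezoid of height $a$ in $x_1-v$. This uses operations (a) and (c) in the proof of Lemma \ref{lem:spike}. With steep enough ramps, it equals $a$ at the design points in the selected slabs and zero at the others. For $a=c'\sqrt{(\log n)/m_0}\le B$ with $c'$ small, its expected gain is $\gtrsim\log n$ per interval. Hence $\Phi(n)\ge cW^2\log n$.

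Consider the sample sizes $2^jW^3\le W^A$. If $A$ is a large constant, $\Phi$ increases by at least $cAW^2\log W$ from the first to the last, in at most $A\log_2W$ steps. Therefore some $n=2m\in[2W^3,W^A]$ satisfies
\begin{align}
 \Phi(n)-\Phi(m)\ge c_7W^2 . \label{ineq:increment}
\end{align}
We fix this $n$.

\textit{Step 3: Halving the sample.}
Let $\varepsilon=c_8(\log n)^{-2}$ and
\[
 \mF_\varepsilon=\{f\in\mF:\|f\|_{L^\infty}\le\varepsilon\},\qquad\mF'=\{f\in\mF_\varepsilon:nPf^2\le C_2H\}.
\]
Both classes contain $0$. By \eqref{ineq:local}, $\Ep\sup_{\mF_\varepsilon}G_n\le\Ep\sup_{\mF'}G_n+O(1)$.

Let $P_m,P_m'$ be the means over the two halves of the sample. Apply Lemma \ref{lem:uniform} to each half, with $\lambda=\pm\varepsilon$ and $g=(f-f')^2/(4\varepsilon^2)$ for $f,f'\in\mF'$. Adding the inequalities with opposite signs gives
\[
 \varepsilon|P_mg-P_m'g|\le2\varepsilon^2Pg+CH/n\lesssim H/n .
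\]
Outside an event of probability $O(n^{-10})$, we thus have
\begin{align}
 \Bigl|\sum_{i\le n}(f-f')^2(X_i)-2\sum_{i\le m}(f-f')^2(X_i)\Bigr|\le C\varepsilon H\qquad\text{for all }f,f'\in\mF' . \label{ineq:halves}
\end{align}
Condition on such a design, and compare the Gaussian processes $G_n(f)$ and $G_m(\sqrt2f)$ on a net of $\mF'$ with at most $e^H$ elements. By \eqref{ineq:halves} with $f'=0$, their means differ by at most $C\varepsilon H$. By \eqref{ineq:halves} again, so do the variances of their increments. Shift the means to agree and apply \eqref{ineq:SF}. Since $\sqrt2\mF'\subset\mF$, we obtain
\[
 \Ep\sup_{\mF_\varepsilon}G_n\le\Phi(m)+C\sqrt\varepsilon H+O(1)\le\Phi(n)-c_7W^2/2
\]
for small $c_8$, by \eqref{ineq:increment}.

\textit{Step 4: Concentration.}
Let $Z$ be the supremum of $G_n$ over $\mF$ or over $\mF_\varepsilon$. Choose $f$ in that class with $G_n(f)\ge[Z-1/n]_+$. Let $Z_i$ be the supremum after observation $i$ is replaced by an independent copy $(\tilde X_i,\tilde\xi_i)$. Then
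\[
 [Z-Z_i]_+\le1/n+(2|\xi_i|+B)|f(X_i)|+(2|\tilde\xi_i|+B)|f(\tilde X_i)| .
\]
The Efron--Stein inequality, \eqref{ineq:local} and $\Ep\max_i\xi_i^2\lesssim\log n$ give
\[
 \Var Z\le\sum_i\Ep[Z-Z_i]_+^2\lesssim H\log n=o(W^4).
\]
Hence $\sup_{\mF}G_n\ge\sup_{\mF_\varepsilon}G_n+c_7W^2/4$ with probability tending to one. On this event, any $\hat f$ whose gain is within $c_7W^2/8$ of the optimum lies outside $\mF_\varepsilon$ and has positive gain. The $L^2$-bound follows from \eqref{ineq:local} and $W^2\le n^{2/3}$.
\end{proof}

\section{Supportive Result}

The first lemma combines the counting arguments of \cite{BHLM} and \cite{GJ}.

\begin{lemma}\label{lem:covering}
Let $2\le W\le n$ and $L\le n$, and fix at most $n^3$ points of $[0,1]^d$. Consider the vectors of values at these points that networks of depth $L$ and width $W$ can produce, with all entries in $[-n,n]$. Every subset of these vectors contains an $n^{-4}$-net of itself of size at most $e^H$, where
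\[
 H=C(d)\,W^2L\min\{L\log n,\ WL+\log n\}.
\]
\end{lemma}

\begin{proof}
There are $J=O(W^2L)$ parameters. By Warren's theorem in the form given in \cite{GJ}, $N$ polynomials of degree at most $\Delta$ in $J$ variables realize at most $(C\Delta N)^J$ sign patterns. It suffices to count the sign patterns of $f(x)-t$, where $x$ ranges over the points and $t$ over a grid of mesh $n^{-4}$ covering $[-n,n]$.

Once the activation signs of the earlier layers are fixed at all points, the pre-activations of the next layer are polynomials of degree at most $L+1$ in the parameters. Each hidden layer, and the output, therefore multiplies the count by $n^{O(J)}$. This gives the first bound.

Alternatively, for each point and each of the $2^{WL}$ activation patterns, list the polynomials for all pre-activations and all $f(x)-t$. The signs of these $2^{WL}n^{O(1)}$ polynomials determine the signs that we want. This gives the second bound.
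\end{proof}

The next lemma is a ghost-sample argument with a ghost sample much larger than the true one. Its covering hypothesis follows from Lemma \ref{lem:covering} for each class to which we apply it, after enlarging the constant in $H$.

\begin{lemma}\label{lem:uniform}
Let $\mathcal G$ be a class of $[0,1]$-valued functions whose restriction to any $n^2$ points has an $n^{-2}$-net of size at most $e^H$. For every $\lambda\in\R$, with probability at least $1-\exp(-H+Ce^{|\lambda|})$,
\[
 \lambda P_ng-(e^\lambda-1)Pg\le2H/n\qquad\text{for all }g\in\mathcal G .
\]
\end{lemma}

\begin{proof}
Draw an i.i.d.\ array $(Z_{ij})_{i,j\le n}$, and form the sample by picking a uniform random entry $Z_{iJ_i}$ from each row. Let $\bar g_i$ be the mean of $g$ over row $i$. Since $e^{\lambda y}\le1+(e^\lambda-1)y$ on $[0,1]$, the variable
\[
 \Lambda(g)=\lambda\sum_ig(Z_{iJ_i})-(e^\lambda-1)\sum_i\bar g_i
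\]
satisfies $\Ep e^{\Lambda(g)}\le1$ given the array. Summing over a net yields $\Ep\exp(\sup_g\Lambda(g))\le\exp(H+Ce^{|\lambda|})$. Given the sample, $\bar g_i$ has mean within $1/n$ of $Pg$. Jensen's inequality, conditionally on the sample, and Markov's inequality finish the proof.
\end{proof}

The last lemma uses bit extraction, as in \cite{BHLM,SYZ}. Efficient storage of sparse vectors by deep networks was studied in \cite{Siegel}. We give the construction in full because we need the factor $\log W$ and control of the output at every point.

\begin{lemma}\label{lem:spike}
Under Assumption \ref{asmp:net}, there is $c_1=c_1(d)\in(0,1)$ such that the following holds for large $n$. Divide $[0,1]^d$ into $N^d\le n^{3/2}$ equal cubic cells, ordered lexicographically, and group them into blocks of $r\le N^d$ consecutive cells. The last block may be shorter. Let $k\ge1$ satisfy $k\log(er)\le c_1K$, and select at most one cell, with a sign, in each of the first $k$ blocks. For any $a\ge0$ and $\iota>0$ there is a network $s$ of depth $L$ and width $W/2$ such that:
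\begin{itemize}
\item $|s|\le a$ on $[0,1]^d$, and $s=0$ outside the selected cells;
\item $s=\pm a$, with the selected sign, at the points of a selected cell that are at distance at least $\iota$ from its boundary.
\end{itemize}
\end{lemma}

\begin{proof}
We use width $O(w)$ and depth $O(l)$, with constants depending only on $d$. Take $w=2^\omega\asymp W$ and $l\asymp L$ small enough to fit. By Assumption \ref{asmp:net} we may suppose $w^l\ge n^2$. ReLU units compute minima and absolute values exactly, and two units per layer carry a real number forward. We need four operations.

(a) \emph{Integer part.} The leading base-$w$ digit of $y\in[0,w^j)$ is $\sum_{i=1}^{w-1}\mone\{y\ge iw^{j-1}\}$. Replace each indicator by a ramp that rises on an arbitrarily short interval to the left of its threshold, subtract the contribution of the digit, and repeat. In $O(j)$ layers this computes $\lfloor y\rfloor$, unless $y$ lies in an arbitrarily short interval just below an integer. On any prescribed finite set of inputs the computation can be made exact. In particular, we can divide integers below $w^{O(l)}$ by a fixed integer, with remainder, in $O(l)$ layers.

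(b) \emph{Selection.} For $v_0,\dots,v_{w-1}\in[0,\bar v]$ and an integer $0\le j<w$, we have $v_j=\sum_i[v_i-\bar v|j-i|]_+$. This takes $O(1)$ layers.

(c) \emph{Tables of real numbers.} Fix nonnegative numbers $v_0,\dots,v_{w^2-1}$. Given an index $j$, write $j=j_1w+j_2$ by (a). Compute the $w$ numbers
\[
 v_{j_1w+i}=\sum_{j'=0}^{w-1}v_{j'w+i}\,[1-|j_1-j'|]_+,\qquad0\le i<w,
\]
from the same $w$ hat functions, and select the one with $i=j_2$. This reads a table of length $w^2$ in $O(1)$ layers. A table of length $w^2l$ is read in $O(l)$ layers: read its $l$ subtables one after another, and add the results to a running sum, gated as in (b).

(d) \emph{Tables of short words.} Let $1\le\rho\le l\omega$ be an integer and $g=\lfloor l\omega/\rho\rfloor$. Pack $g$ words of $\rho$ bits into each of $w^2l$ integers below $w^l$. Given the index of a word, use (a) and (c) to obtain the integer $v$ containing it and its position $0\le i<g$. Write $i\rho=\omega i_1+i_2$ with $i_1\le l$ and $0\le i_2<\omega$. In $l$ stages, divide the current value by $w$ if the stage number is at most $i_1$, using (b). Then select among the $\omega\le w$ possible shifts to divide by $2^{i_2}$. This gives $y=2^{-i\rho}v$, and the required word is $\lfloor y\rfloor-2^\rho\lfloor2^{-\rho}y\rfloor$. So $O(l)$ layers read any table of at most $w^2l^2\omega/(2\rho)$ words.

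Now encode the selection in block $j\in\{0,\dots,k-1\}$ by a number $t_j$. Let $t_j=o$ if the cell at offset $o\in\{0,\dots,r-1\}$ is selected with positive sign, $t_j=r+o$ if it is selected with negative sign, and $t_j=2r$ if no cell is selected. Put $t_k=2r$. These words have $\rho=\lceil\log_2(2r+1)\rceil\le l\omega$ bits, and for small $c_1$ the table fits into (d).

Let $\Delta(x)=\min_i\operatorname{dist}(x_i,N^{-1}\mathbb Z)$. This function is computed exactly on $[0,1]^d$, because the $l$-fold composition of a zigzag with $w$ pieces is a zigzag with $w^l\ge2N$ pieces. Put $\chi(x)=1\wedge[2\Delta(x)/\iota-1]_+$. By (a), compute the block number $j$ and offset $o$ of the cell of $x$, exactly whenever $\Delta(x)\ge\iota/2$. Read $t=t_{j\wedge k}$ and output
\[
 s(x)=a\bigl(\chi(x)\wedge[1-|t-o|]_+\bigr)-a\bigl(\chi(x)\wedge[1-|t-r-o|]_+\bigr).
\]
Wherever the index computation may be inexact, $\chi=0$ and so $s=0$. Elsewhere $t$ and $o$ are the correct integers, and $s$ has the stated properties.
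\end{proof}

\end{document}
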